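# A Short Proof of Pseudospectral Consistency for Feedback Linearizable Systems with Discontinuous Controls

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the relaxed Legendre pseudospectral discretization of single-input optimal control problems in feedback linearizable normal form, with Lipschitz data and a convex state-control constraint set. Kang, Gong and Ross showed that it is feasible for large orders, and that its minimizers converge to a possibly discontinuous optimal solution. The second conclusion assumes that the initial states converge, and that the derivatives of the last state component are uniformly bounded and converge uniformly away from finitely many jumps. We give a short, self-contained proof of both results, based on Fejér averaging and the exactness of Gauss-Lobatto quadrature. The same proof gives feasibility and optimality of the limit for bounded measurable controls, with $L^2$ convergence of the derivatives in place of uniform convergence away from jumps.**

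## I. INTRODUCTION

A pseudospectral (PS) method turns an optimal control problem into a nonlinear program by representing the state as a polynomial and imposing the constraints at quadrature nodes [2]. Constrained problems often have discontinuous optimal controls, and polynomial interpolants overshoot near a jump. It is therefore unclear whether the program has feasible points near the true solution, and whether its cost approximates the true cost.

For feedback linearizable systems, these questions were treated in [3] for continuous controls. In [1], Kang, Gong and Ross treated piecewise $C^1$ controls, assuming a convex constraint set and a convergence condition on the discrete solutions. Later accounts by the same authors are [4], [5]. In [6], the convergence condition is removed for smoother solutions by adding constraints to the program. In [7], a different discretization based on Bernstein polynomials is shown to be consistent for continuous controls.

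The proof in [1], which is the one we compare with, has several layers. Each jump of the control is replaced by a ramp, and five estimates are proved for the resulting auxiliary trajectory. A Jackson-type theorem then yields a second, polynomial trajectory. The passage to the limit uses the density of the nodes, two quoted quadrature results, and a further lemma whose proof is omitted.

In this paper we prove all three theorems of [1], including its main Theorem 3, from two observations. First, the Fejér mean of a function is both a polynomial and an average. It therefore gives a polynomial trajectory in one step while respecting convex constraints. Second, the derivative of the last discrete state component has degree at most $N-1$, so its discrete and continuous $L^2$ norms are equal. This gives one limit lemma that handles both the cost and the path constraint. Neither observation refers to the jumps, which enter only in the pointwise statements about the control.

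The tools are classical. For Fejér means see [8]. Averaging a control to keep it in a convex set is a familiar device, used for sampled-data problems in [9]. The equality of norms is standard in spectral methods [10], and its use to control mean errors goes back at least to Erdős and Turán [11]. From [1] we keep the recovery of the control by inverting the dynamics, and the final comparison of costs, which follows the pattern of consistent approximations [12].

## II. THE CONTROL PROBLEM AND ITS DISCRETIZATION

Let $I=[-1,1]$. We write $|\cdot|$ for the maximum norm of a vector, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ for the supremum and $L^2$ norms on $I$.

**Problem B:** Minimize

$$J[x,u]=\int_{-1}^1F(x(t),u(t))\,dt+E(x(-1),x(1))$$

over absolutely continuous $x:I\to\mathbb R^r$ and bounded measurable $u:I\to\mathbb R$ satisfying

$$\dot x_i=x_{i+1}\quad(i<r),\qquad \dot x_r=f(x)+g(x)u\quad\text{a.e.},\tag{1}$$

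$$h(x,u)\le0\quad\text{a.e.},\qquad e(x(-1),x(1))=0.\tag{2}$$

The functions $F,E,f,g,h,e$ are Lipschitz on bounded sets, $h$ and $e$ may be vector valued, and $g$ never vanishes.

*Assumption 1:* The closed set $K=\{(x,u):h(x,u)\le0\}$ is convex.

*Definition 1:* A function on $I$ is *piecewise $C^1$* if it is $C^1$ with bounded derivative outside a finite set, and is continuous from at least one side (within $I$) at each point of that set. For such a function, $I_\epsilon$ denotes the set of points of $I$ at distance at least $\epsilon$ from all of its discontinuities.

The control is recovered from $x$ and $y=\dot x_r$ by the map

$$U(x,y)=\frac{y-f(x)}{g(x)},$$

which is Lipschitz on bounded sets. For $\xi\in\mathbb R^r$ and bounded measurable $p$, let $S(\xi,p)$ be the solution of $\dot x_i=x_{i+1}$ $(i<r)$, $\dot x_r=p$, $x(-1)=\xi$. Then $x=S(\xi,p)$ and $u=U(x,p)$ satisfy (1). Integrating one component at a time, starting with the last, gives

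$$\|S(\xi,p)-S(\xi',p')\|_\infty\le2^r\Big(|\xi-\xi'|+\sup_{t\in I}\Big|\int_{-1}^t(p-p')\,ds\Big|\Big).\tag{3}$$

Let $N\ge r+2$ and put $n=N-r$. The Legendre-Gauss-Lobatto nodes $-1=t_0<\dots<t_N=1$ are the zeros of $(1-t^2)\dot L_N(t)$, where $L_N$ is the Legendre polynomial of degree $N$. The weights $w_k=2/(N(N+1)L_N(t_k)^2)$ are positive. We use the standard fact [10, Ch. 2] that

$$Q_N\varphi:=\sum_{k=0}^Nw_k\varphi(t_k)=\int_{-1}^1\varphi\,dt\quad\text{for polynomials $\varphi$ of degree}\le2N-1.\tag{4}$$

In particular $\sum_kw_k=2$. The differentiation matrix $D$ maps the nodal values of a polynomial of degree at most $N$ to those of its derivative.

**Problem $\mathbf B^N$:** Over $\bar x_k^N\in\mathbb R^r$ and $\bar u_k^N\in\mathbb R$, $0\le k\le N$, minimize

$$\bar J^N=\sum_{k=0}^Nw_kF(\bar x_k^N,\bar u_k^N)+E(\bar x_0^N,\bar x_N^N)$$

subject to, for all $k$,

$$\sum_jD_{kj}\bar x^N_{ij}=\bar x^N_{i+1,k}\quad(i<r),\qquad\sum_jD_{kj}\bar x^N_{rj}=f(\bar x_k^N)+g(\bar x_k^N)\bar u_k^N,\tag{5}$$

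$$h(\bar x_k^N,\bar u_k^N)\le n^{-1/4}\mathbf 1,\qquad|e(\bar x_0^N,\bar x_N^N)|\le n^{-1/4}.\tag{6}$$

Here $\bar x^N_{ik}$ is the $i$-th component of $\bar x_k^N$, and $\mathbf 1=(1,\dots,1)^T$.

As in [1] and [6, Lemma 5], the solutions of (5) are exactly the nodal values of the pairs

$$x^N=S(\xi,p^N),\qquad u^N=U(x^N,p^N),\tag{7}$$

where $\xi\in\mathbb R^r$ and $p^N$ is a polynomial of degree at most $n$. Indeed, in such a pair $x^N$ has degree at most $N$, so $D$ differentiates it exactly and (5) holds.

Conversely, given a solution of (5), let $x^N$ be the interpolant of degree at most $N$ of the $\bar x_k^N$. The polynomials $\dot x_i^N$ and $x_{i+1}^N$ agree at $N+1$ points, so they coincide. Thus $p^N:=\dot x_r^N$ is the $r$-th derivative of $x_1^N$ and has degree at most $n$. The last equation of (5) says that $\bar u_k^N=u^N(t_k)$. From now on we identify a solution of (5) with its functions $x^N,p^N,u^N$.

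## III. EXISTENCE RESULTS

We obtain a discrete feasible solution by averaging $\dot x_r$. The Fejér kernel

$$\kappa_n(\alpha)=\frac1{2\pi}\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)e^{\mathrm ij\alpha}=\frac{\sin^2(n\alpha/2)}{2\pi n\sin^2(\alpha/2)}$$

is an even probability density on $[-\pi,\pi]$. There it is bounded by both $n/(2\pi)$ and $\pi/(2n\alpha^2)$. Using the first bound for $|\alpha|\le1/n$ and the second elsewhere, we get

$$m_n:=\int_{-\pi}^\pi|\alpha|\,\kappa_n(\alpha)\,d\alpha\le\frac1{2\pi n}+\frac{\pi\log(\pi n)}n.\tag{8}$$

For a bounded measurable function $\varphi$ on $I$, scalar or vector valued, define

$$(A_n\varphi)(\cos\theta)=\int_{-\pi}^\pi\varphi(\cos(\theta+\alpha))\,\kappa_n(\alpha)\,d\alpha.$$

The right side is an even trigonometric polynomial in $\theta$ of degree less than $n$. Hence $A_n\varphi$ is an algebraic polynomial of degree less than $n$.

*Lemma 1:* The operator $A_n$ has the following properties.

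(a) If $\varphi$ lies a.e. in a closed convex set, then $A_n\varphi$ lies in that set everywhere on $I$. In particular, $\|A_n\varphi\|_\infty\le\|\varphi\|_\infty$.

(b) If $t\in I$ and $|\varphi(s)-\varphi(t)|\le\Lambda|s-t|$ for all $s\in I$, then $|A_n\varphi(t)-\varphi(t)|\le\Lambda m_n$.

(c) For all $t\in I$, $\big|\int_{-1}^t(A_n\varphi-\varphi)\,ds\big|\le(\pi+2)\|\varphi\|_\infty m_n$.

(d) $\|A_n\varphi-\varphi\|_2\to0$ as $n\to\infty$.

*Proof:* Part (a) holds because $A_n\varphi(t)$ is the mean of $\varphi$ under an absolutely continuous probability measure on $I$. Part (b) follows from $|\cos(\theta+\alpha)-\cos\theta|\le|\alpha|$.

For (c), let $\Phi(t)=\int_{-1}^t\varphi\,ds$ and write $t=\cos\beta$ with $0\le\beta\le\pi$. For each $\alpha$,

$$\int_\beta^\pi\varphi(\cos(\theta+\alpha))\sin(\theta+\alpha)\,d\theta=\Phi(\cos(\beta+\alpha))-\Phi(\cos(\pi+\alpha)).$$

The right side is within $2\|\varphi\|_\infty|\alpha|$ of $\Phi(t)$. Replacing $\sin(\theta+\alpha)$ by $\sin\theta$ changes the left side by at most $\pi\|\varphi\|_\infty|\alpha|$. After this replacement, integration against $\kappa_n(\alpha)\,d\alpha$ turns the left side into $\int_{-1}^tA_n\varphi\,ds$. This proves (c).

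For (d), note that $A_n$ multiplies the $j$-th Fourier coefficient of $\varphi\circ\cos$ by $\max(0,1-|j|/n)$. Parseval's identity gives convergence in $L^2(d\theta)$, and $|dt|=|\sin\theta|\,d\theta\le d\theta$. ∎

*Theorem 1:* Let Assumption 1 hold, and let $(x,u)$ be feasible for Problem B. For all sufficiently large $N$, Problem $\mathrm B^N$ has a feasible solution, and these solutions can be chosen so that:

(i) $x^N(-1)=x(-1)$ and $\|x^N-x\|_\infty\le n^{-1/4}$;

(ii) the $p^N$ are uniformly bounded and converge to $\dot x_r$ in $L^2$;

(iii) if $u$ is piecewise $C^1$, then $|u^N-u|\le n^{-1/4}$ on $I_\delta$, where $\delta=n^{-1/2}$.

*Proof:* Put $q=f(x)+g(x)u$, so that $x=S(x(-1),q)$. In (7), take

$$\xi=x(-1),\qquad p^N=A_nq.$$

Then (5) holds, and (ii) follows from Lemma 1(a) and (d). All functions below take values in bounded sets independent of $N$, and $C$ denotes constants independent of $N$, $s$ and $t$.

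By (3) and Lemma 1(c), and by Lemma 1(b) applied to the Lipschitz function $x$,

$$\|x^N-x\|_\infty\le Cm_n,\qquad\|A_nx-x\|_\infty\le Cm_n.\tag{9}$$

Fix $t\in I$ and consider $\varphi(s)=U(x(t),q(s))-u(s)$. Since $u(s)=U(x(s),q(s))$, we have $\varphi(t)=0$ and $|\varphi(s)|\le C|s-t|$. Since $U$ is affine in its second argument, Lemma 1(b) gives

$$|U(x(t),p^N(t))-A_nu(t)|=|A_n\varphi(t)|\le Cm_n.$$

By (9), replacing $x(t)$ with $x^N(t)$ here costs at most $Cm_n$. Hence

$$\|u^N-A_nu\|_\infty\le Cm_n.\tag{10}$$

Lemma 1(a) shows that $(A_nx,A_nu)$ takes its values in $K$. So (9), (10) and the endpoint condition in (2) yield

$$h(x^N,u^N)\le Cm_n\mathbf 1\ \text{ on }I,\qquad|e(x^N(-1),x^N(1))|\le Cm_n.$$

By (8), $Cm_n\le n^{-1/4}$ for large $N$. This proves (6) and (i).

For (iii), let $t\in I_\delta$. Then $|u(s)-u(t)|\le C|s-t|/\delta$ for all $s\in I$. If $|s-t|<\delta$, this holds because $u$ has no discontinuity between $s$ and $t$ and its derivative is bounded. Otherwise it holds because $u$ is bounded. Lemma 1(b) and (10) now give

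$$|u^N(t)-u(t)|\le Cm_n/\delta\le Cn^{-1/2}\log n,$$

which is at most $n^{-1/4}$ for large $N$. ∎

*Remark 1:* Evaluating (i) and (iii) at the nodes gives Theorem 1 of [1], with the same exponents and the same set $I_\delta$.

## IV. CONVERGENCE RESULTS

As in [1], convergence is proved under a hypothesis on the sequence of discrete solutions.

*Assumption 2:* (a) The vectors $\bar x_0^N$ converge to some $\xi\in\mathbb R^r$. (b) The polynomials $p^N=\dot x_r^N$ are uniformly bounded on $I$. (c) They converge in $L^2$ to a function $q$.

By (b), we may take $q$ to be bounded. Assumption 3 of [1] consists of (a), (b) and the following condition:

(c′) There is a piecewise $C^1$ function $q$ such that $p^N\to q$ uniformly on $I_\epsilon$ for every $\epsilon>0$.

Conditions (b) and (c′) imply (c) by bounded convergence. Under Assumption 2 we define

$$x^\infty=S(\xi,q),\qquad u^\infty=U(x^\infty,q).$$

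This pair satisfies (1), and $x^N\to x^\infty$ uniformly by (3). The next lemma passes to the limit in the quadrature sums.

*Lemma 2:* Let a sequence of solutions of (5) satisfy Assumption 2, and let $G:\mathbb R^r\times\mathbb R\to\mathbb R$ be Lipschitz on bounded sets. Then

$$\lim_{N\to\infty}\sum_{k=0}^Nw_kG(\bar x_k^N,\bar u_k^N)=\int_{-1}^1G(x^\infty,u^\infty)\,dt.$$

*Proof:* Put $p^\infty=q$ and $G_N=G(x^N,U(x^N,p^N))$ for $N\le\infty$. The sum in the statement is $Q_NG_N$. All arguments stay in a fixed bounded set, so there is a constant $\Lambda$ with

$$|G_N-G_M|\le\Lambda\big(|x^N-x^M|+|p^N-p^M|\big)\quad\text{on }I,\qquad M,N\le\infty.\tag{11}$$

For $M\le N<\infty$, the polynomial $(p^N-p^M)^2$ has degree at most $2N-2$. The Cauchy-Schwarz inequality and (4) therefore give

$$Q_N|p^N-p^M|\le\big(2\,Q_N[(p^N-p^M)^2]\big)^{1/2}=\sqrt2\,\|p^N-p^M\|_2.$$

Set $d_{M,N}=\Lambda\big(2\|x^N-x^M\|_\infty+\sqrt2\,\|p^N-p^M\|_2\big)$. Summing (11), and integrating it with $N=\infty$, we obtain

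$$|Q_NG_N-Q_NG_M|\le d_{M,N},\qquad\Big|\int_IG_M-\int_IG_\infty\Big|\le d_{M,\infty}.$$

Now fix $M$. For any polynomial $P$ and all large $N$, (4) and the positivity of the weights give $|Q_NG_M-\int_IG_M|\le4\|G_M-P\|_\infty$. As $G_M$ is continuous, the Weierstrass theorem shows that $Q_NG_M\to\int_IG_M$. Since $d_{M,N}\to d_{M,\infty}$, it follows that

$$\limsup_{N\to\infty}\Big|Q_NG_N-\int_IG_\infty\Big|\le2d_{M,\infty}.$$

The right side tends to zero as $M\to\infty$. ∎

*Theorem 2:* Let a sequence of feasible solutions of Problem $\mathrm B^N$ satisfy Assumption 2. Then $(x^\infty,u^\infty)$ is feasible for Problem B, and

$$\|x^N-x^\infty\|_\infty\to0,\qquad\|u^N-u^\infty\|_2\to0,\qquad\bar J^N\to J[x^\infty,u^\infty].$$

If (c′) holds, then in addition $u^N\to u^\infty$ uniformly on every $I_\epsilon$, and $h(x^\infty(t),u^\infty(t))\le0$ for every $t\in I$.

*Proof:* We have already seen that (1) holds and that the states converge uniformly. The statements on the convergence of $u^N$ follow from

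$$|u^N-u^\infty|\le C\big(|x^N-x^\infty|+|p^N-q|\big).$$

The endpoint condition follows from (6) and the continuity of $e$. The costs converge by Lemma 2 with $G=F$ and the continuity of $E$.

For the path constraint, apply Lemma 2 to $G=\max(0,\max_jh_j)$. By (6), the sums lie between $0$ and $2n^{-1/4}$. Thus $\int_IG(x^\infty,u^\infty)\,dt=0$, and so $h(x^\infty,u^\infty)\le0$ a.e. Under (c′), the function $h(x^\infty,u^\infty)$ is continuous from at least one side at every point, so the inequality holds everywhere. ∎

We can now prove the main result.

*Theorem 3:* Let Assumption 1 hold. Let $(\bar x_k^N,\bar u_k^N)$, given for all large $N$, be optimal solutions of Problem $\mathrm B^N$ that satisfy Assumption 2. Then Problem B has an optimal solution $(x^*,u^*)$ such that

$$\max_{0\le k\le N}|\bar x_k^N-x^*(t_k)|\to0,\qquad\|u^N-u^*\|_2\to0,\qquad\bar J^N\to J[x^*,u^*].$$

If (c′) holds, then also, for every $\epsilon>0$,

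$$\max_{t_k\in I_\epsilon}|\bar u_k^N-u^*(t_k)|\to0.$$

*Proof:* Take $(x^*,u^*)=(x^\infty,u^\infty)$. Theorem 2 gives its feasibility and all the limits, so only optimality remains.

Let $(x,u)$ be any feasible pair. By Theorem 1(i) and (ii), there are discrete feasible solutions that satisfy Assumption 2 and whose limit pair is $(x,u)$. By Theorem 2, their costs $\tilde J^N$ tend to $J[x,u]$. Discrete optimality gives $\bar J^N\le\tilde J^N$, and therefore

$$J[x^*,u^*]=\lim_{N\to\infty}\bar J^N\le\lim_{N\to\infty}\tilde J^N=J[x,u].\qquad∎$$

*Remark 2:* Theorems 2 and 3 contain the theorems with the same numbers in [1]. That paper also assumes an optimal solution with piecewise $C^1$ control, which we have not needed. Under that assumption, our limit is optimal even if Problem B is enlarged to admit unbounded controls: take $(x,u)$ in the last proof to be the assumed optimal solution. As in [1], the existence of discrete minimizers and Assumption 2 are hypotheses, and we do not derive them from the data.

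*Remark 3:* The proofs use the tolerance in (6) only through two facts: it tends to zero, and it eventually exceeds $Cm_n$. Any tolerance $\eta_N\to0$ with $\eta_N N/\log N\to\infty$ can therefore replace $n^{-1/4}$ in (6).

To illustrate the construction, consider the example of [1], rescaled to $I$. Its dynamics and constraints are

$$\dot x=\tfrac32u,\qquad|u|\le1,\qquad x\ge0,\qquad x(\pm1)=1,$$

and its optimal control $u^*$ takes the values $-1,0,1$ in turn. The feasible solution built in Theorem 1 has $u^N=A_nu^*$, so it satisfies $|u^N|\le1$ on all of $I$, with no overshoot at the two jumps. By Lemma 1(c), it violates the state and endpoint constraints by at most $\tfrac32(\pi+2)m_n$, which is $O(N^{-1}\log N)$.
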